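# A Short Proof of the Limiting Subdifferential Inclusion for Optimal Value Functions under Approximative Well-posedness

Claude

*Autonomous unpublished manuscript*

**Abstract**
Ivanov and Thibault proved that, for an approximately well-posed problem with a lower semicontinuous objective on a product of Banach spaces, each limiting subgradient $u^*$ of the optimal value function gives a limiting subgradient $(u^*,0)$ of the objective at the solution. We give a direct proof under the same assumptions. The Ekeland principle is applied to the objective minus an affine function, and one chain of inequalities then supplies all the estimates. We also recover their inclusion for Fréchet $\varepsilon$-subdifferentials and their theorem on the limiting subdifferential of an approximately well-posed infimal convolution. An example shows that completeness of the decision space cannot be omitted.

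**Keywords** Optimal value function · Approximative well-posedness · Mordukhovich subdifferential · Ekeland variational principle · Infimal convolution

**Mathematics Subject Classification** 49J52 · 46N10

## 1 Introduction

A basic rule of sensitivity analysis says that a subgradient of the optimal value, completed by zero in the decision variable, is a subgradient of the objective at a solution. For Fréchet subgradients this is immediate. Limiting subgradients involve nearby values of the parameter, and the classical rule assumes that the nearby problems have solutions with suitable convergence properties (see Mordukhovich [7, Theorem 1.108]). In infinite dimensions these problems may have no solutions at all.

Ngai and Penot [9] overcame this difficulty in Asplund spaces under a condition of Palais–Smale type, and Nam and Cuong [8] treated a class of infimal convolutions by means of the Ekeland principle. Ivanov and Thibault [4, Theorem 3.5] obtained the rule for lower semicontinuous objectives in arbitrary Banach spaces, under a condition which they called approximative well-posedness. Their proof has three stages: a lemma on extremal minimizing sequences, an approximation theorem for Fréchet $\varepsilon$-subgradients proved by penalization, and a passage to the limit.

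We prove their theorem in one step (Theorem 3.2), without either auxiliary result and without penalization. After subtraction of an affine function, the objective lies locally above a downward cone of slope $2\varepsilon$. The Ekeland principle with slope $3\varepsilon$ moves an approximate solution downhill more steeply than this cone, so it cannot move it far. The point reached is therefore interior, and there the Ekeland inequality is already the required subgradient inequality. The same computation gives the approximation theorem of [4] with linear bounds (Proposition 3.3). Example 3.1 shows that some use of completeness is unavoidable. Finally, we deduce the theorem of [4] on limiting subgradients of infimal convolutions, including equality for lower regular functions under Lipschitz approximative well-posedness and lower semicontinuity of the convolution (Theorem 4.1).

The idea of correcting approximate solutions by the Ekeland principle is retained from [4]. Choosing the slope in that principle so as to obtain an interior point is also a known device. The closest instance we know is Lassonde's proof of the stability of slopes under Wijsman convergence [6, Theorem 5.1], which goes back to [3]. Related arguments are used for error bounds [1]. Our contribution is the reduction of the theorem of Ivanov and Thibault to one such step. The Ekeland principle is the only result we use without proof.

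## 2 Approximative Well-posedness

Let $U$ and $X$ be normed spaces, and give $U\times X$ the norm $\|(u,x)\|=\max\{\|u\|,\|x\|\}$. We write $B[z,r]$ for the closed ball of center $z$ and radius $r$. For $h:U\times X\to\mathbb R\cup\{+\infty\}$, let $\mathcal P_h$ be the problem of minimizing $h(u,\cdot)$, and let
$$v(u):=\inf_{x\in X}h(u,x)$$
be its *optimal value*, denoted by $h_{\inf}(u)$ in [4]. A *solution* at $u$ is a point $x$ with $h(u,x)=v(u)\in\mathbb R$.

The following notions come from [4]. Suppose that $\mathcal P_h$ has exactly one solution $x_0$ at $u_0$, and put
$$\Delta(u):=\inf\Big\{\liminf_{n\to\infty}\|x_n-x_0\| \;:\; (x_n)\subset X,\ h(u,x_n)\to v(u)\Big\}.$$
Then $\mathcal P_h$ is *approximately well-posed (AWP)* at $u_0$ if $\Delta(u_k)\to0$ whenever $u_k\to u_0$ and $v(u_k)\to v(u_0)$. It is *Lipschitz approximately well-posed (LAWP)* at $u_0$ if, for some $\lambda>0$,
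$$\Delta(u)\le\lambda\big(\|u-u_0\|+|v(u)-v(u_0)|\big)$$
whenever the right-hand side is small enough. Thus LAWP implies AWP.

We use only one property of $\Delta$. If $v(u)$ is finite, $\rho>\Delta(u)$ and $\beta>0$, then some $x\in X$ satisfies
$$\|x-x_0\|<\rho,\qquad h(u,x)<v(u)+\beta. \tag{2.1}$$
Indeed, by the definition of $\Delta(u)$, some minimizing sequence satisfies the first inequality infinitely often, and it satisfies the second eventually.

## 3 Limiting Subdifferential of the Optimal Value Function

Let $f$ be an extended real-valued function on a normed space $Z$, finite at $z$, and let $\varepsilon\ge0$. A functional $z^*\in Z^*$ belongs to the *Fréchet $\varepsilon$-subdifferential* $\partial^{F,\varepsilon}f(z)$ if, for every $a>\varepsilon$,
$$f(w)-f(z)-\langle z^*,w-z\rangle\ge-a\|w-z\|\qquad\text{for all $w$ near $z$.}$$
We write $\partial^F$ for $\partial^{F,0}$. The *limiting subdifferential* $\partial^Lf(z)$ consists of the weak* limits of sequences $z_k^*\in\partial^{F,\varepsilon_k}f(z_k)$, where $\varepsilon_k\downarrow0$, $z_k\to z$ and $f(z_k)\to f(z)$. Since $\partial^{F,\varepsilon}$ increases with $\varepsilon$, we may always take $\varepsilon_k>0$.

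As in [4], the set $\partial_u^Lh(u,x)$ consists of the weak* limits of sequences $u_k^*\in\partial^{F,\varepsilon_k}[h(\cdot,x_k)](u_k)$, where $\varepsilon_k\downarrow0$, $(u_k,x_k)\to(u,x)$ and $h(u_k,x_k)\to h(u,x)$.

We recall the Ekeland variational principle [2] in a standard form (see, e.g., [5, Proposition 1]).

**Proposition 3.1** *Let $(M,d)$ be a complete metric space and let $\varphi:M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, bounded below and finite at $z$. For every slope $\sigma>0$ there is $w\in M$ such that*
$$\varphi(w)+\sigma d(w,z)\le\varphi(z), \tag{3.1}$$
$$\varphi(w')-\varphi(w)\ge-\sigma d(w',w)\qquad\forall w'\in M. \tag{3.2}$$

We can now prove the main theorem.

**Theorem 3.2** (Ivanov and Thibault [4, Theorem 3.5]) *Suppose that $U$ and $X$ are Banach spaces, $h:U\times X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $\mathcal P_h$ is AWP at $u_0$ with solution $x_0$. Then*
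$$\partial^Lv(u_0)\times\{0\}\subset\partial^Lh(u_0,x_0), \tag{3.3}$$
$$\partial^Lv(u_0)\subset\partial^L_uh(u_0,x_0). \tag{3.4}$$

*Proof* Let $u^*$ be the weak* limit of $u_k^*\in\partial^{F,\varepsilon_k}v(u_k)$, where $0<\varepsilon_k\downarrow0$, $u_k\to u_0$ and $v(u_k)\to v(u_0)$. Since $h(u,x)\ge v(u)$, for every sufficiently small $r_k>0$ we have
$$\varphi_k(u,x):=h(u,x)-v(u_k)-\langle u_k^*,u-u_k\rangle\ge-2\varepsilon_k\|u-u_k\|\quad\text{on } B[u_k,r_k]\times X. \tag{3.5}$$
Choose such radii with $(1+\|u_k^*\|)r_k\to0$. As $\Delta(u_k)\to0$, property (2.1) gives, for large $k$, points $z_k=(u_k,x_k)\to(u_0,x_0)$ with $\varphi_k(z_k)<\varepsilon_kr_k$.

By (3.5), $\varphi_k$ is bounded below on $B[z_k,r_k]$. Apply Proposition 3.1 on this ball, starting from $z_k$ with slope $3\varepsilon_k$, and call the resulting point $w_k$. By (3.5) and (3.1),
$$\varepsilon_k\|w_k-z_k\|\le\varphi_k(w_k)+3\varepsilon_k\|w_k-z_k\|\le\varphi_k(z_k)<\varepsilon_kr_k. \tag{3.6}$$
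So $w_k$ is interior to the ball, and (3.2) gives
$$(u_k^*,0)\in\partial^{F,3\varepsilon_k}h(w_k).$$
The chain (3.6) also shows that $w_k\to(u_0,x_0)$ and $|\varphi_k(w_k)|\le2\varepsilon_kr_k$. Hence
$$|h(w_k)-v(u_k)|\le(2\varepsilon_k+\|u_k^*\|)r_k\to0,$$
so $h(w_k)\to v(u_0)=h(u_0,x_0)$. This proves (3.3). Restricting the subgradient inequality at $w_k$ to increments in $U\times\{0\}$ proves (3.4). □

*Remark 3.1* In [4, Theorem 3.2] a norm penalty is added so that the starting point nearly minimizes the penalized function. The Ekeland principle is applied with accuracy $\beta_1^2$ and slope $\beta_1$, where $\beta_1$ is a minimum of four quantities. The penalty is then removed, and the new value of $h$ is estimated separately from above and from below. All this is replaced here by (3.6). Attainment of the infimum defining $\Delta$, proved in [4, Lemma 2.2], is not needed either.

The approximation theorem of [4] was not used above, but it is of independent interest. The same chain of inequalities proves it in a quantitative form.

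**Proposition 3.3** *Suppose that $U$ and $X$ are Banach spaces, $h$ is lower semicontinuous, $v(u)$ is finite, $u^*\in\partial^{F,\varepsilon}v(u)$ and $0\le\varepsilon<a<b$. There is $r>0$ such that, whenever $x\in X$ satisfies*
$$\rho:=\frac{h(u,x)-v(u)}{b-a}<r,$$
*there is $w\in U\times X$ with*
$$(u^*,0)\in\partial^{F,b}h(w),\qquad\|w-(u,x)\|\le\rho,\qquad|h(w)-v(u)|\le(b+\|u^*\|)\rho.$$

*Proof* Choose $r>0$ so that
$$\varphi(u',x'):=h(u',x')-v(u)-\langle u^*,u'-u\rangle\ge-a\|u'-u\|\quad\text{on }B[u,r]\times X.$$
Apply Proposition 3.1 to $\varphi$ on $B[z,r]$, starting from $z=(u,x)$ with slope $b$. The resulting point $w$ satisfies
$$(b-a)\|w-z\|\le\varphi(w)+b\|w-z\|\le\varphi(z)=(b-a)\rho.$$
Thus $\|w-z\|\le\rho<r$ and $|\varphi(w)|\le b\rho$, which gives both bounds. Since $w$ is interior, (3.2) gives the inclusion. □

Given $\delta>0$, take $a=\varepsilon+\delta/2$ and $b=\varepsilon+\delta$. Both bounds are less than $\delta$ once $h(u,x)-v(u)$ is small enough. This is [4, Theorem 3.2].

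The next example shows that (3.3) can fail when $X$ is incomplete, even if $U=\mathbb R$, $h$ is Lipschitz and $\mathcal P_h$ is LAWP. For related failures of convex subdifferential calculus in incomplete spaces, see Wachsmuth [10].

*Example 3.1* Let $X\subset\ell_1$ be the subspace of finitely supported sequences $x=(x(i))_{i\ge1}$, with unit vectors $e_i$. Let $p=(2^{-i})_{i\ge1}\in\ell_1$ and
$$h(u,x)=2\|x-up\|_1-\|x\|_1,\qquad u\in\mathbb R,\ x\in X.$$
We have $h(u,x)\ge-|u|$, and the truncations of $up$ show that $v(u)=-|u|$. Since $h(0,x)=\|x\|_1$, the unique solution at $u_0=0$ is $x_0=0$. The same truncations give $\Delta(u)\le|u|$. Thus $\mathcal P_h$ is LAWP at $0$, and $1\in\partial^Lv(0)$.

Suppose that $(u^*,x^*)\in\partial^{F,\varepsilon}h(z)$, where $z=(u,x)$ and $\varepsilon<1/4$. Adding the subgradient inequalities in opposite directions gives, for every unit vector $d$,
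$$\liminf_{t\downarrow0}\frac{h(z+td)+h(z-td)-2h(z)}{t}\ge-2\varepsilon>-\frac12. \tag{3.7}$$
Choose $N\ge3$ with $x(i)=0$ for $i\ge N$. If $u\ne0$, the quotient for $d=(0,e_N)$ equals $-2$ for small $t$. Hence $u=0$.

Next take $d=(1,q)$ with $q=\sum_{i\le N}2^{-i}e_i$. The quotient in (3.7) is
$$4\cdot2^{-N}-\frac{\|x+tq\|_1+\|x-tq\|_1-2\|x\|_1}{t}.$$
Each coordinate contributes a nonnegative amount to the fraction. If $x(1)=0$, the first coordinate contributes $1$, contrary to (3.7). Hence $x(1)\ne0$, and
$$h(0,x+te_1)=h(0,x)+t\operatorname{sign}x(1)$$
for small $|t|$. It follows that $|\langle x^*,e_1\rangle|\ge1-\varepsilon>3/4$. Such functionals cannot converge weak* to zero, so $(1,0)\notin\partial^Lh(0,0)$.

## 4 Limiting Subdifferential of the Infimal Convolution

For $f,g:X\to\mathbb R\cup\{+\infty\}$, take $U=X$ and
$$h(u,x)=f(x)+g(u-x).$$
Then $v$ is the *infimal convolution* $f\,\square\,g$, and we write $\mathcal P_{f,g}$ for $\mathcal P_h$. A function is *lower regular* at a point if its Fréchet and limiting subdifferentials coincide there.

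Part (a) below follows from Theorem 3.2. Our proof of part (b) condenses the Fréchet case of the argument for [4, Theorem 4.4]. Arguing by contradiction removes the need for explicit constants.

**Theorem 4.1** (Ivanov and Thibault [4, Theorem 4.6]) *Suppose that $X$ is a Banach space, $f$ and $g$ are lower semicontinuous, and $\mathcal P_{f,g}$ is AWP at $u_0$ with solution $x_0$. Put $y_0=u_0-x_0$.*

*(a) One has*
$$\partial^L(f\,\square\,g)(u_0)\subset\partial^Lf(x_0)\cap\partial^Lg(y_0). \tag{4.1}$$

*(b) Suppose also that $\mathcal P_{f,g}$ is LAWP at $u_0$, that $f\,\square\,g$ is lower semicontinuous at $u_0$, and that $f$ and $g$ are lower regular at $x_0$ and $y_0$, respectively. Then equality holds in (4.1), and $f\,\square\,g$ is lower regular at $u_0$.*

*Proof* (a) Let $u^*\in\partial^Lv(u_0)$. By Theorem 3.2, $(u^*,0)$ is the weak* limit of some $(u_k^*,x_k^*)\in\partial^{F,\varepsilon_k}h(u_k,x_k)$, where $\varepsilon_k\downarrow0$, $(u_k,x_k)\to(u_0,x_0)$ and
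$$f(x_k)+g(u_k-x_k)\to f(x_0)+g(y_0).$$
Lower semicontinuity of the two summands forces $f(x_k)\to f(x_0)$ and $g(u_k-x_k)\to g(y_0)$. Testing the subgradient inequality with increments $(y,y)$ and $(y,0)$ gives
$$u_k^*+x_k^*\in\partial^{F,\varepsilon_k}f(x_k),\qquad u_k^*\in\partial^{F,\varepsilon_k}g(u_k-x_k).$$
Letting $k\to\infty$ proves (4.1).

(b) By (a) and lower regularity,
$$\partial^Fv(u_0)\subset\partial^Lv(u_0)\subset\partial^Lf(x_0)\cap\partial^Lg(y_0)=\partial^Ff(x_0)\cap\partial^Fg(y_0).$$
It remains to show that each $u^*$ in the last set belongs to the first. Adding the Fréchet inequalities for $f$ and $g$ gives
$$h(u,x)-v(u_0)-\langle u^*,u-u_0\rangle\ge-o\big(\|(u,x)-(u_0,x_0)\|\big). \tag{4.2}$$
If $u^*\notin\partial^Fv(u_0)$, there are $c>0$ and $u_k\to u_0$ with
$$D_k:=v(u_0)+\langle u^*,u_k-u_0\rangle-v(u_k)>c\|u_k-u_0\|.$$
Lower semicontinuity of $v$ at $u_0$ gives $D_k\to0$. Both $\|u_k-u_0\|$ and $|v(u_k)-v(u_0)|$ are $O(D_k)$, so LAWP gives $\Delta(u_k)=O(D_k)$. By (2.1), for large $k$ there are points $x_k$ with
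$$\|x_k-x_0\|=O(D_k),\qquad h(u_k,x_k)<v(u_k)+D_k/2.$$
At $(u_k,x_k)$ the left-hand side of (4.2) is less than $-D_k/2$, while the right-hand side is $o(D_k)$. This is a contradiction. □
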